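# Sample size limits for sparse orthogonal factor regression at large rank

Claude

*Autonomous unpublished manuscript*

**Summary.** The theory of sparse orthogonal factor regression (SOFAR) requires more observations than there are nonzero coefficients. We study how far this requirement can be lowered. Consider a fixed design with $n\le p$ observations, $p$ predictors and $q\le p$ responses. The coefficient matrix has at most $r\le\min(q,p/k)$ layers, with $k$-sparse left and $\ell$-sparse right singular vectors. When $r\ge2^\ell$, the model is identifiable if and only if every $k2^\ell$ columns of the design are linearly independent. Orthogonality thus removes the rank from the sample size, at an exponential price in $\ell$. When $n<k\min(r,2^\ell)$, every design leaves an error that persists without noise. We determine the risk in this range for standard Gaussian designs with $n\gtrsim k\log p$, $\ell\le k$ and $16rk\le p^{1-a}$, where $a>0$ is fixed. For Gaussian noise of variance $\sigma^2$ and Frobenius radius $R$, the minimax squared error has order $\min\{R^2,(r\sigma^2+R^2)k\log p/n\}$. The upper bound rests on a restricted eigenvalue inequality that holds at every rank.

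## 1. Introduction

In genetic association studies, individuals are much scarcer than markers or genes. Each regulatory pathway may involve few markers, while all pathways together involve as many markers as there are individuals. This already happens in the yeast study of Uematsu et al. (2017), where one fitted network uses 112 markers and the sample has 112 segregants. It is therefore natural to ask whether the sample must grow with the whole network or only with a single pathway.

We study this question in the model
$$Y=XC^*+E,\qquad C^*=\sum_j d_j^*u_j^*v_j^{*T},\tag{1}$$
where $X\in\mathbb R^{n\times p}$, $Y\in\mathbb R^{n\times q}$, and the sum is a singular value decomposition (SVD). There are at most $r$ layers, each linking at most $k$ predictors to at most $\ell$ responses.

Uematsu et al. (2017) introduced SOFAR for sparse SVD models. Their squared error bound has order $r(k+\ell)\log(pq)/n$, times a factor depending on the spectrum. Although this rate is additive in $k$ and $\ell$, their design condition is multiplicative. The robust spark of $X$ must exceed $2\|C^*\|_0$, which forces $n\ge2rk\ell$ for layers of full size with disjoint supports.

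Related work uses other design conditions. Bunea et al. (2012) bounded prediction error in row-sparse reduced rank regression. Ma et al. (2014) obtained nearly optimal estimation rates under sparse eigenvalue conditions tied to the total number of active predictors, which can be $rk$ here. Chen et al. (2020) needed only layerwise conditions for sequential deflation. However, they take the vectors $Xu_j^*$ to be orthogonal, so their rank is at most $n$, and their bounds grow exponentially with the layer index. Fornasier et al. (2018) proved additive restricted isometry bounds for sums of sparse rank-one matrices. Their measurements mix all entries of the matrix, whereas (1) applies the same design to every column. To our knowledge, neither the necessary design condition at large rank nor the risk when it fails has been determined for (1).

We obtain three main results, under the dimension conditions in Section 3.1. First, for $r\ge2^\ell$, the restricted eigenvalue of any design over the model *equals* its sparse eigenvalue of order $k2^\ell$. The order $rk\ell$ can thus be replaced by $k2^\ell$, and by nothing smaller.

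Second, if $n<k\min(r,2^\ell)$, every design and every estimator incur a worst-case squared error of order at least $R^2\min\{1,k\log(ep/n)/n\}$ over matrices of norm at most $R$. This holds even without noise.

Third, approximate recovery is possible far below this threshold. For a standard Gaussian design with $n\gtrsim(k+\ell)\log p$, constrained least squares has risk at most of order $(r\sigma^2+\|C^*\|_F^2)(k+\ell)\log p/n$. The rank may exceed $n$, and no spectral gap is needed. Below the threshold this gives the minimax rate when $\ell\le k$ and $rk$ is polynomially smaller than $p$.

Section 2 describes the model and the basic obstruction, and Section 3 states the results. The proofs are in the Supplementary Material.

## 2. Association network learning from few observations

### 2.1. The layerwise sparse model

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the Euclidean or operator norm, and $\|\cdot\|_0$ for the number of nonzero entries. The singular values of $C$ are $d_1(C)\ge d_2(C)\ge\cdots$, padded with zeros.

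Let $\Theta=\Theta(r,k,\ell)$ be the set of $p\times q$ matrices admitting an SVD $\sum_jd_ju_jv_j^T$ with at most $r$ terms, $\|u_j\|_0\le k$ and $\|v_j\|_0\le\ell$. This is a closed cone, invariant under permutations and sign changes of columns. Our upper bounds concern the $L_0$-constrained analogue of SOFAR,
$$\widehat C\in\arg\min_{C\in\Theta}\|Y-XC\|_F^2.\tag{2}$$

### 2.2. Hub responses

Small layers can share a response. For example, the orthogonal matrix
$$V=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\ \sqrt2&-\sqrt2&0&0\\0&0&\sqrt2&-\sqrt2\end{pmatrix}$$
has three nonzero entries in each column and a full first row. Split a vector $w$ with $4k$ nonzero entries into disjoint $k$-sparse pieces $w_j$, and put $d_ju_j=2w_j$. Then $UDV^T\in\Theta(4,k,3)$ has first column $w$. If $Xw=0$, the data cannot determine the sign of that column.

We shall see that orthogonality allows $2^{\ell-1}$ layers to share a response, and no more. The combinatorial tools for this are classical. The upper bound uses Kraft's inequality in the manner of Hansel (1964), and the construction is that of the discrete multiwavelets of Alpert et al. (1993). Cheon and Shader (2000) related the sparsest orthogonal matrices with a full row to the Haar wavelet.

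## 3. Theoretical properties

### 3.1. Technical conditions

**Definition 1 (Sparse and restricted eigenvalues).** Put
$$\phi(s)=\min_{\|w\|_0\le s,\ \|w\|_2=1}\frac{\|Xw\|_2^2}{n},\qquad \gamma(X)=\inf_{C\ne C'\in\Theta}\frac{\|X(C-C')\|_F^2}{n\|C-C'\|_F^2}.$$

**Condition 1 (Dimensions).** We have $n\le p$, $kr\le p$ and $\max(2,r,\ell)\le q\le p$.

**Condition 2 (Error term).** The entries of $E$ are independent $N(0,\sigma^2)$, with $\sigma\ge0$.

**Condition 3 (Gaussian design).** The matrix $X$ is standard Gaussian, meaning that its entries are independent $N(0,1)$, and it is independent of $E$.

Conditions 1 and 2 hold throughout. Condition 3 is used only where stated. The robust spark at level $c$ exceeds $s$ exactly when $\phi(s)\ge c^2$. Uematsu et al. (2017, Lemma 4) use their spark condition to bound the analogue of $\gamma(X)$ from below.

All risks are conditional on $X$, so the least favourable coefficient matrix may depend on the design. Define
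$$\mathcal R(X,R)=\inf_{\widetilde C}\ \sup_{C^*\in\Theta,\ \|C^*\|_F\le R}\mathbb E\|\widetilde C-C^*\|_F^2,$$
$$s_-=k\min(r,2^\ell),\qquad s_+=k\min(2r,2^\ell).$$
The letter $c$ denotes positive absolute constants that may differ between occurrences.

### 3.2. Main results

**Theorem 1 (Exact design condition).** *Every design satisfies*
$$\phi(s_+)\le\gamma(X)\le\phi(s_-).$$
*If $r\ge2^\ell$, then $\gamma(X)=\phi(k2^\ell)$. In that case $C\mapsto XC$ is injective on $\Theta$ if and only if every $k2^\ell$ columns of $X$ are linearly independent.*

For $r\ge2^\ell$, the smallest sample size at which some design identifies the model is therefore exactly $k2^\ell$. The next theorem gives lower bounds on the error.

**Theorem 2 (Lower bounds for every design).**

*(a) If $n<s_-$, then for every $\sigma\ge0$,*
$$\mathcal R(X,R)\ge cR^2\min\{1,\ k\log(ep/n)/n\}.$$

*(b) Fix $d_1\ge\dots\ge d_r>0$. Take either $b=1$ and $m=\lceil(n+1)/k\rceil$, or any integer $b\ge1$ and $m=n+b$. Suppose that $m\le r$ and $b\{1+\lceil\log_2(m/b)\rceil\}\le\ell$. Then there are $C,C'\in\Theta$, both with these singular values, such that*
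$$XC=XC',\qquad \|C-C'\|_F^2\ge\frac{4b}{m}\sum_{j\ge m}d_j^2.$$

*(c) Suppose that every column of $X$ has squared norm at most $2n$. Let $(h,L)$ be either $(k,\lfloor p/(rk)\rfloor)$ or $(\ell,\lfloor q/(r\ell)\rfloor)$. If $L\ge16$, then*
$$\mathcal R(X,R)\ge c\min\{R^2,\ \sigma^2rh\log L/n\}.$$

Part (b) with the first choice applies whenever $n<k\min(r,2^{\ell-1})$. The spectrum is arbitrary, so it can satisfy the relative gap condition of Uematsu et al. (2017). After rescaling, all nonzero entries of $D$, $UD$ and $VD$ also exceed any given threshold. Gap and signal strength assumptions therefore cannot restore identifiability. Part (c) is a standard Fano bound, included to complete the rate.

Although $\gamma(X)=0$ when $n<s_-$, a Gaussian design still separates matrices that are not too close.

**Theorem 3 (Restricted eigenvalue inequality at every rank).** *There is an absolute constant $c_1\in(0,1/8]$ with the following property. Put*
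$$K=\begin{cases}k\log p,&r\le c_1n,\\(k+\ell)\log p,&r>c_1n,\end{cases}\qquad m_0=\Big\lfloor\frac{c_1n}{k\log p}\Big\rfloor.$$
*Assume Condition 3 and $K\le c_1n$. With probability at least $1-3/p$, all $C,C'\in\Theta$ satisfy*
$$\|C-C'\|_F^2\le\frac cn\|X(C-C')\|_F^2+\frac{cK}{n}\sum_{j>m_0}d_j^2(C).\tag{3}$$

Inequality (3) resembles the vector inequality of Raskutti et al. (2010). Here the price $K$ is the complexity of one layer, and the leading $m_0$ layers contribute nothing to the remainder.

**Theorem 4 (Error bounds for constrained least squares).** *In each of the following cases, estimator (2) exists and the bound holds for all $C^*\in\Theta$.*

*(a) If $\phi(s_+)>0$, then*
$$\mathbb E\|\widehat C-C^*\|_F^2\le\frac{c\sigma^2r(k+\ell)\log p}{n\phi(s_+)}.$$

*(b) If $X$ satisfies (3), then*
$$\mathbb E\|\widehat C-C^*\|_F^2\le\frac{c\sigma^2r(k+\ell)\log p}{n}+\frac{cK}{n}\sum_{j>m_0}d_j^2(C^*).$$

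**Corollary 1 (Minimax rates).** *Assume Condition 3 and $16rk\le p^{1-a}$ for a fixed $a>0$. Suppose that either (i) $\ell\le k$, or (ii) $r\le c_1n$ and $q\ge16r\ell p^a$. The following holds with probability at least $1-4/p$, for all $R>0$ and $\sigma\ge0$, with constants depending only on $a$.*

*If $2c_1^{-1}k\log p\le n<s_-$, then*
$$\mathcal R(X,R)\asymp\min\Big\{R^2,\ \frac{\sigma^2r(k+\ell)\log p}{n}+\frac{R^2k\log p}{n}\Big\}.\tag{4}$$
*If $n\ge64s_+\log p$, then (4) holds with the term $R^2k\log p/n$ removed.*

The noise term in (4) is the SOFAR rate without its spectral factor. The other term is the cost of nonidentifiability, and it grows with the signal. By Theorem 2, no design with squared column norms at most $2n$ improves on (4).

Let us consider two further cases. First, take $\sigma=0$, $\ell\le k$, a standard Gaussian design and $2c_1^{-1}k\log p\le n<k\min(r,2^{\ell-1})$. By Theorems 2(b) and 4(b), the minimax error over matrices with any prescribed spectrum lies, up to constants, between
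$$\frac kn\sum_{j\ge\lceil(n+1)/k\rceil}d_j^2\qquad\text{and}\qquad\frac{k\log p}{n}\sum_{j>m_0}d_j^2.$$
These bounds differ by a logarithmic factor in the sample size.

Second, let $r\ge4n$ and $n<2^{\ell-1}$. Apply Theorem 2(b) with equal singular values, $m=n+b$ and $b=\min\{n,\lfloor\ell/(1+\lceil\log_2(n+1)\rceil)\rfloor\}$. This gives
$$\mathcal R(X,R)\ge cR^2\min\Big\{1,\ \frac{\ell}{n\log(2n)}\Big\}.$$
The appearance of $\ell$ in $K$ at large rank is thus necessary, up to logarithms.

Orthogonality is essential to these results. Without it, a sum of $r$ sparse layers could have any $rk$-sparse vector as its only nonzero column. For $n<rk$ that vector could lie in $\ker X$, and the minimax risk would be $R^2$.

The Lasso initial estimator used by SOFAR cannot reach the sample size of Theorem 3 in general.

**Proposition 1 (Lower bound for the initial estimator).** *If $n\le k\min(r,\ell)/4$, there is a nonzero $C^*\in\Theta$ such that $\|\widetilde C-C^*\|_F^2\ge\|C^*\|_F^2/2$ for every $\widetilde C$ with at most $n$ nonzero entries per column.*

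Under Condition 3, the columnwise Lasso with a positive penalty has this sparsity almost surely (Tibshirani, 2013). So for $r\ge2^\ell$ and no noise, three sample sizes appear. Order $(k+\ell)\log p$ suffices for a fixed small relative error, the Lasso needs at least order $k\ell$, and exact identification needs $k2^\ell$.

Some questions remain open. Our bounds do not determine the noisy risk for $s_-\le n<64s_+\log p$. When $\ell\gg k$ and $r>c_1n$, they do not match up to constants. We also make no claim that (2) can be computed in polynomial time.

---

# Supplementary material

## A. Proofs of main results

Write $\Delta=C-C'$, $\langle M,M'\rangle=\operatorname{tr}(M^TM')$ and $\Theta_1=\{C\in\Theta:\|C\|_F\le1\}$. Shannon entropy is denoted by $H$. We use the following known facts.

**(F1)** (Davidson and Szarek, 2001.) Let $G$ be a standard Gaussian $\nu\times s$ matrix with $s\le\nu$. Each of the events $d_1(G)>\sqrt\nu+\sqrt s+x$ and $d_s(G)<\sqrt\nu-\sqrt s-x$ has probability at most $e^{-x^2/2}$. Hence $\theta(G)=\max_{j\le s}|d_j(G)-\sqrt\nu|$ satisfies $\mathbb E(\theta(G)-\sqrt s)_+^2\le4$. Under Condition 3, a union bound gives $P\{\phi(s)<1/4\}\le1/p$ when $n\ge64s\log p$.

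**(F2)** (Gaussian concentration.) A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2\lambda^2)}$.

**(F3)** (Garnaev and Gluskin, 1984; see Foucart et al., 2010.) If $n<p$, the kernel of every $n\times p$ matrix contains some $w\ne0$ with $\|w\|_2^2\ge c\min\{1,\log(ep/n)/n\}\|w\|_1^2$.

**(F4)** (Talagrand, 1996.) Let $\mu$ be an absolutely continuous law on $\mathbb R$ with distribution function $F$, and let $\Phi$ be the standard normal distribution function. Then $\int\{x-\Phi^{-1}(F(x))\}^2d\mu\le2\,\mathrm{KL}(\mu\,\|\,N(0,1))$.

**(F5)** (Warren, 1968; Pollack and Roy, 1993.) A family of $N$ polynomials of degree at most two in $D$ real variables has at most $(cN)^D$ sign patterns in $\{-,0,+\}^N$.

**(F6)** (Mirsky, 1960.) We have $\sum_j\{d_j(C)-d_j(C')\}^2\le\|C-C'\|_F^2$.

### A.1. Proof of Theorem 1

The $i$th column of $C\in\Theta$ is $\sum_jd_jv_{j,i}u_j$. By Lemma 3(a) in Section B.1, at most $\min(r,2^{\ell-1})$ terms are nonzero. Every column of $\Delta$ is therefore $s_+$-sparse, and summing over columns gives $\gamma(X)\ge\phi(s_+)$.

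Conversely, apply Lemma 4 in Section B.2 to a unit vector $w$ attaining $\phi(s_-)$. The resulting pair has $\|\Delta\|_F^2=2$ and $\|X\Delta\|_F^2=2n\phi(s_-)$. If $r\ge2^\ell$, then $s_-=s_+=k2^\ell$, so this pair attains the infimum. The injectivity statement follows. ∎

### A.2. Proof of Theorem 2

**Part 1: Proof of (a).** Note that $n<s_-\le p$. The convex function $\|w\|_2$ attains its maximum over the polytope $\{w:Xw=0,\ \|w\|_1\le1\}$ at a vertex $w$. By (F3),
$$\|w\|_2^2\ge c\min\{1,\log(ep/n)/n\}.$$
This vertex has at most $n+1\le s_-$ nonzero entries. Otherwise some $z\ne0$ supported within $\operatorname{supp}(w)$ would satisfy $Xz=0$ and $\operatorname{sgn}(w)^Tz=0$, and $w\pm tz$ would lie in the polytope for small $t$.

Take the pair given by Lemma 4 and multiply it by $R/(\|w\|_2+k^{-1/2})$. Both matrices now have norm at most $R$, they satisfy $XC=XC'$, and
$$\|\Delta\|_F^2=\frac{2R^2\|w\|_2^2}{(\|w\|_2+k^{-1/2})^2}\ge\frac{R^2}{2}\min(1,k\|w\|_2^2).$$
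They induce the same law of $Y$, so any estimator has risk at least $\|\Delta\|_F^2/4$ at one of them.

**Part 2: Proof of (b).** Give each layer its own block of $k$ predictors. Divide the layers, in order, into $\lfloor r/m\rfloor$ groups of size $m$, and give each group its own $m$ responses. Leftover layers receive unused coordinate vectors as singular vectors.

For group $g$, let $D_g$ be the diagonal matrix of its singular values. We choose unit vectors $u_j$ in their blocks, forming a matrix $U_g$, so that $\dim\ker(XU_gD_g)\ge b$. If $m=n+b$, any choice works. In the other case, the $km\ge n+1$ predictors of the group support a nonzero $w\in\ker X$, and we choose the $u_j$ so that $w$ lies in their span.

Let the columns of $W_g$ be $b$ orthonormal vectors in this kernel. Lemma 3(b) gives an orthogonal matrix $V_g$ with $\ell$-sparse columns whose first $b$ rows are $W_g^T$. The first $b$ columns of $U_gD_gV_g^T$ form the matrix $U_gD_gW_g$. It is annihilated by $X$ and has squared norm at least $bd_{gm}^2$.

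Assemble $C$ from these blocks, and obtain $C'$ by negating those $b$ columns in every group. Then $XC=XC'$ and
$$\|\Delta\|_F^2\ge4b\sum_{g=1}^{\lfloor r/m\rfloor}d_{gm}^2\ge\frac{4b}{m}\sum_{j\ge m}d_j^2.$$

**Part 3: Proof of (c).** We may assume $\sigma>0$. Put $\alpha^2=\min\{R^2/(rh),\ \sigma^2\log L/(4n)\}$.

For the first choice of $(h,L)$, take $v_j=e_j$ and assign each layer $k$ sets of $L$ predictors, with all these sets disjoint. Let $d_ju_j$ have one entry $\alpha$ in each of its sets, at independent uniform positions, and zeros elsewhere. For the second choice, exchange the roles of predictors and responses. In either case the matrix lies in $\Theta$ and has norm at most $R$.

Condition on all positions but one. Each of the $L$ remaining laws has divergence at most $n\alpha^2/\sigma^2\le(\log L)/4$ from the law with that entry deleted. By Fano's inequality, any guess of the position is wrong with probability at least $3/4-\log2/\log L\ge1/2$. A wrong nearest-point guess entails squared error at least $\alpha^2/2$ on the corresponding $L$ entries. Summing over the $rh$ sets gives Bayes risk at least $rh\alpha^2/4$. ∎

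### A.3. Proof of Theorem 3

Put $\varepsilon=1/200$ and $s=4km_0$, and note that $m_0\ge1$. We take $c_1\le\varepsilon^2/64$ small enough that
$$64s\log p\le n,\qquad 8s(1+2/\varepsilon)\le\varepsilon n.$$
The constants $c$ below do not depend on $c_1$.

*Step 1.* Fix a set $S$ of $s$ predictors, and let $J$ be the coordinate projection onto its complement. Let $Z$ be a standard Gaussian $\nu\times p$ matrix, where $\nu\in\{n,n-s\}$, so that $\nu\ge n/2$. Define
$$\Psi(Z)=\sup\Big\{\big|\|ZJ\Delta\|_F-\sqrt\nu\|J\Delta\|_F\big|-\tfrac1{10}\sqrt\nu\|\Delta\|_F\Big\},$$
where the supremum is over $C,C'\in\Theta_1$ with operator norms at most $m_0^{-1/2}$.

The matrix $Z'=Z(2J-I)$ is also standard Gaussian. The parallelogram law gives
$$\|ZJ\Delta\|_F^2=\tfrac12\|Z\Delta\|_F^2+\tfrac12\|Z'\Delta\|_F^2-\|Z(I-J)\Delta\|_F^2.$$
With $\Omega$ as in Lemma 1 in Section A.5, it follows that
$$\big|\|ZJ\Delta\|_F^2-\nu\|J\Delta\|_F^2\big|\le2\varepsilon\nu\|\Delta\|_F^2+\Lambda,$$
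$$\Lambda=\tfrac12\Omega(Z)+\tfrac12\Omega(Z')+4\big(\|Z_S^TZ_S-\nu I\|_2-\varepsilon\nu\big)_+.$$
For $\theta=\theta(Z_S)$ we have
$$\|Z_S^TZ_S-\nu I\|_2\le2\sqrt\nu\,\theta+\theta^2\le\varepsilon\nu/2+(1+2/\varepsilon)\{2s+2(\theta-\sqrt s)_+^2\}.$$
Lemma 1 and (F1) therefore give $\mathbb E\Lambda\le cK$. Since $|x-y|\le|x^2-y^2|^{1/2}$ for $x,y\ge0$, we have $\Psi\le\sqrt\Lambda$, and so $\mathbb E\Psi\le c\sqrt K$.

The function $\Psi$ is $2m_0^{-1/2}$-Lipschitz. Apply (F2) with $x^2=8(s+1)\log p/m_0\le40K$. Then $\Psi(Z)\le c\sqrt K$ except with probability $p^{-s-1}$.

*Step 2.* For each $S$, choose an $(n-s)\times n$ matrix $O_S$ with orthonormal rows and $O_SX_S=0$, depending only on $X_S$. Then $O_SX=O_SXJ$ has the law of $ZJ$ with $\nu=n-s$. Since $\Psi$ depends only on $ZJ$, Step 1 applies to both $X$ and $O_SX$.

By a union bound and (F1), with probability at least $1-3/p$ both bounds hold for every $S$, and $\phi(s)\ge1/4$. We work on this event.

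*Step 3.* Let $C,C'\in\Theta$, and put
$$\rho^2=\sum_{j>m_0}\{d_j^2(C)+d_j^2(C')\},\qquad\tau=\rho/\sqrt{m_0}.$$
If $\rho=0$, the columns of $\Delta$ are $s$-sparse and (3) follows from $\phi(s)\ge1/4$. So assume $\rho>0$.

Replace each singular value $d$ of $C$ and $C'$ by $\min(d,\tau)$. The clipped matrices lie in $\Theta$, have operator norm at most $\tau$, and have squared Frobenius norm at most $2\rho^2$. Their difference $\Delta^\wedge$ satisfies $\|\Delta^\wedge\|_F\le\|\Delta\|_F$, because clipping is the Euclidean projection onto an operator norm ball.

As $m_0d_{2m_0}^2\le\rho^2$ for both matrices, clipping changes at most $2m_0$ layers of each. Choose $S$ to contain the supports of their left vectors. Then $J\Delta=J\Delta^\wedge$. Applying Step 2 to the clipped matrices divided by $\sqrt2\rho$ yields
$$\sqrt{n-s}\,\big(\|J\Delta\|_F-\tfrac1{10}\|\Delta\|_F\big)\le\|O_SX\Delta\|_F+c\sqrt K\rho\le\|X\Delta\|_F+c\sqrt K\rho,$$
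$$\|XJ\Delta\|_F\le\sqrt n\,\big(\|J\Delta\|_F+\tfrac1{10}\|\Delta\|_F\big)+c\sqrt K\rho.$$

Put $x=(\|X\Delta\|_F+c\sqrt K\rho)/\sqrt n$. The first inequality gives $\|J\Delta\|_F\le2x+\|\Delta\|_F/10$. The second, together with $\phi(s)\ge1/4$, gives
$$\|(I-J)\Delta\|_F\le\frac2{\sqrt n}\big(\|X\Delta\|_F+\|XJ\Delta\|_F\big)\le6x+\tfrac4{10}\|\Delta\|_F.$$
Adding the two bounds shows that $\|\Delta\|_F\le16x$.

Finally, (F6) gives $\rho\le2\{\sum_{j>m_0}d_j^2(C)\}^{1/2}+\|\Delta\|_F$. Since $K/n\le c_1$, the last term is absorbed into the left side when $c_1$ is small. This proves (3). ∎

### A.4. Proofs of Theorem 4, Corollary 1 and Proposition 1

*Theorem 4.* Theorem 1 in case (a), and (3) with $C=0$ in case (b), show that the criterion in (2) is coercive on the closed set $\Theta$. Hence a minimizer exists. With $\omega$ as in Lemma 5 in Section B.3, optimality gives
$$\|X(\widehat C-C^*)\|_F^2\le2\langle E,X(\widehat C-C^*)\rangle\le2\omega\|X(\widehat C-C^*)\|_F.$$
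Thus $\mathbb E\|X(\widehat C-C^*)\|_F^2\le c\sigma^2r(k+\ell)\log p$. Now apply Theorem 1, or (3) with $C=C^*$. ∎

*Corollary 1.* Both ranges have $n\ge16\log p$. Since $P(\chi_n^2>2n)\le e^{-n/8}$, the column condition of Theorem 2(c) fails with probability at most $1/p$. That result gives the lower bound for the noise term, using the first choice of $(h,L)$ in case (i) and both choices in case (ii). If $n<s_-$, then $\log(ep/n)\ge a\log p$, and Theorem 2(a) gives the other term.

For the upper bounds, the zero estimator has risk at most $R^2$. In the first range use Theorems 3 and 4(b), noting that $K\le2k\log p$. In the second range use (F1) and Theorem 4(a). ∎

*Proposition 1.* Put $h=\min(r,\ell)$. Let $U$ have $h$ disjointly supported columns, each with $k$ entries equal to $k^{-1/2}$. Let $V$ be the orthogonal discrete cosine matrix of order $h$, whose squared entries are at most $2/h$. Take $C^*=(UV^T,0)$.

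Then $\|C^*\|_F^2=h$, and each squared entry is at most $2/(kh)$. On the $h$ nonzero columns, the support of $\widetilde C$ covers at most $nh$ entries. Their squares sum to at most $2n/k\le h/2$, and the remaining entries are estimated by zero. ∎

### A.5. Lemma 1 and its proof

**Lemma 1.** *Let $Z$ be a standard Gaussian $\nu\times p$ matrix with $\nu\le p$, and let $0<\varepsilon<1$. Define*
$$\Omega(Z)=\sup_{C,C'\in\Theta_1}\Big\{\big|\|Z\Delta\|_F^2-\nu\|\Delta\|_F^2\big|-\varepsilon\nu\|\Delta\|_F^2\Big\}.$$
*Then $\mathbb E\Omega(Z)\le c_\varepsilon K_0$ with $K_0=(k+\ell)\log p$, where $c_\varepsilon$ depends only on $\varepsilon$. If $r\le\varepsilon^2\nu/32$, the same holds with $K_0=k\log p$.*

The proof reveals the worst pair one band of singular values at a time, and pays for each band through its entropy. This follows the idea of chaining with mutual information (Asadi et al., 2018). The main point is decomposition (A.3), which lets the errors of different bands add in squares.

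*Proof of Lemma 1. Step 1: Reduction.* Put $\eta=\varepsilon/4$ and $\|M\|_{L_2}=(\mathbb E\|M\|_F^2)^{1/2}$. It suffices to prove
$$\big|\|Z\Delta\|_{L_2}-\sqrt\nu\|\Delta\|_{L_2}\big|\le\eta\sqrt\nu\|\Delta\|_{L_2}+c_\varepsilon\sqrt{K_0}\tag{A.1}$$
whenever $(C,C')\in\Theta_1^2$ is a measurable function of $Z$ with finitely many values.

Indeed, for $x,y,z\ge0$, the inequality $|x-y|\le\eta y+z$ implies $|x^2-y^2|\le4\eta y^2+(1+4/\eta)z^2$. For each sign, apply this to the maximizer of $\pm(\|Z\Delta\|_F^2-\nu\|\Delta\|_F^2)-\varepsilon\nu\|\Delta\|_F^2$ over a finite set containing $(0,0)$. Let these sets increase to a dense subset of $\Theta_1^2$. The two limiting suprema are nonnegative, and their sum bounds $\Omega$.

*Step 2: Rounding and entropy.* Fix a sparse SVD $UDV^T$, in decreasing order, for each value of $C$. Round all entries towards zero to multiples of $p^{-3}$, obtaining $\widetilde U,\widetilde D,\widetilde V$. Each factor moves by at most $\delta=p^{-2}\le1/4$ in Frobenius norm. Apply the Gram–Schmidt process to $\widetilde U$ and $\widetilde V$ in column order, obtaining $\bar U$ and $\bar V$.

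The smallest singular value of $\widetilde U$ is at least $3/4$, and $\|\widetilde U^T\widetilde U-I\|_2\le9\delta/4$. So the projection of $\widetilde u_j$ onto the earlier columns has norm at most $3\delta$, which gives $\|\bar u_j-u_j\|_2\le8\delta$. The same holds for $\bar v_j$. The identity
$$\bar U\widetilde D\bar V^T-C=\bar U(\widetilde D-D)\bar V^T+(\bar U-U)D\bar V^T+UD(\bar V-V)^T$$
then bounds the change in $C$ by $17\delta$. Treat $C'$ in the same way.

Since $\|Z\|_{L_2}\le p$, this replacement changes each side of (A.1) by at most a constant. From now on, $C$ and $C'$ denote the new matrices, with zero layers discarded. Their singular vectors are exactly orthonormal. They need not be sparse, but their first $j$ layers are determined by the first $j$ rounded sparse layers.

Put $\beta=1+4/\eta$. Band $t$ consists of the layers with singular value in $(\beta^{-t-1},\beta^{-t}]$. Only finitely many bands $t=0,\dots,T$ occur. Let $C_t$ and $C_t'$ be the sums of the layers in band $t$.

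Let $\xi_t$ record the two lists of rounded sparse layers in bands $0,\dots,t+1$, and let $N_t$ be their total length. For the second assertion of the lemma, omit the right vectors from these lists. Each list item takes at most $e^{cK_0}$ values. Writing the two lists with a terminating symbol after each gives a prefix code, so
$$H(\xi_t)\le cK_0(\mathbb EN_t+2).$$
A layer with singular value $d$ in band $i$ contributes at most $\sum_{t\ge i-1}\beta^{-2t}\le2\beta^4d^2$ to $\sum_t\beta^{-2t}N_t$. Therefore
$$\sum_{t=0}^T\beta^{-2t}H(\xi_t)\le c\beta^4K_0.\tag{A.2}$$

*Step 3: Decomposition at arbitrary rank.* Let $P_t$ project onto the row space of $C_t$, and let $Q_t$ project onto the column space of $C_t'$. Write $P_{\le t}=\sum_{i\le t}P_i$, $Q_{\le t}=\sum_{i\le t}Q_i$, $P_{>t}=I-P_{\le t}$ and $Q_{\ge t}=I-Q_{\le t-1}$. Bands outside $0,\dots,T$ are empty. Define
$$A_t=Q_{\ge t}(C_t-C_t'-C_{t+1}')P_t,\qquad A_t^\circ=Q_{\le t-2}C_t,$$
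$$B_t=Q_t(C_{t+1}-C_t')P_{>t},\qquad B_t^\circ=-C_t'P_{\le t-2}.$$
All four matrices are determined by $\xi_t$. Expanding them gives
$$\begin{aligned}\Delta_t&:=A_t+B_t+A_t^\circ+B_t^\circ\\&=C_t-C_t'+Q_tC_{t+1}-Q_{t-1}C_t-C_{t+1}'P_t+C_t'P_{t-1}.\end{aligned}\tag{A.3}$$
The last four terms telescope, so $\sum_t\Delta_t=\Delta$.

We claim that $A^\circ=\sum_tA_t^\circ$ and $B^\circ=\sum_tB_t^\circ$ are small. For layers $d_iu_iv_i^T$ of $C$ and $d_j'u_j'v_j'^T$ of $C'$, put $x_{ij}=u_i^Tu_j'$ and $y_{ij}=v_i^Tv_j'$. Then
$$\begin{aligned}(u_i^T\Delta v_j')^2+(u_j'^T\Delta v_i)^2&=(d_iy_{ij}-d_j'x_{ij})^2+(d_ix_{ij}-d_j'y_{ij})^2\\&\ge(d_i-d_j')^2(x_{ij}^2+y_{ij}^2).\end{aligned}$$
By Bessel's inequality, the left sides sum to at most $2\|\Delta\|_F^2$.

Now $\|A^\circ\|_F^2$ is a sum of terms $d_i^2x_{ij}^2$ over pairs with $d_j'\ge\beta d_i$. Likewise, $\|B^\circ\|_F^2$ is a sum of terms $d_j'^2y_{ij}^2$ over pairs with $d_i\ge\beta d_j'$. Hence $\|A^\circ\|_F^2+\|B^\circ\|_F^2\le2(\beta-1)^{-2}\|\Delta\|_F^2$, and
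$$\|A^\circ\|_{L_2}+\|B^\circ\|_{L_2}\le\tfrac12\eta\|\Delta\|_{L_2}.\tag{A.4}$$

*Step 4: Coupling.* Apply Lemma 2 in Section A.6 to $(\xi_t,Q_t)$, obtaining matrices $G_t$. Each of the six terms in the second line of (A.3) has operator norm at most $\beta^{-t}$. For each of these terms, the row spaces at different values of $t$ are mutually orthogonal. Thus (A.2) gives
$$\Big\|\sum_t(Z-G_t)\Delta_t\Big\|_{L_2}\le6\Big(\sum_t\beta^{-2t}\|Z-G_t\|_{L_2}^2\Big)^{1/2}\le c\beta^2\sqrt{K_0}.\tag{A.5}$$

The matrices $G_tA_t$ and $G_tB_t$, for $0\le t\le T$, are pairwise orthogonal in $L_2$. There are two cases.

- The row space of $G_tA_t$ is orthogonal to that of $G_iA_i$ for $i\ne t$, and to that of $G_iB_i$ for $i\ge t$.
- For $i<t$, the matrix $G_iB_i=(G_iQ_i)B_i$ is $\mathcal F_t$-measurable. Both $G_tA_t$ and $G_tB_t$ have conditional mean zero given $\mathcal F_t$, because $A_t=Q_{\ge t}A_t$ and $B_t=Q_{\ge t}B_t$.

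The matrices $A_t$ and $B_t$ themselves are pairwise orthogonal in the Frobenius inner product. This follows from row spaces in the first case and column spaces in the second. Also, $\|G_tM\|_{L_2}^2=\nu\|M\|_{L_2}^2$ for every function $M$ of $\xi_t$. Consequently,
$$\Big\|\sum_tG_t(A_t+B_t)\Big\|_{L_2}=\sqrt\nu\,\|\Delta-A^\circ-B^\circ\|_{L_2}.$$
The row space argument applies to the $A_t^\circ=A_t^\circ P_t$, and the conditional mean argument applies to the $B_t^\circ=Q_tB_t^\circ$. They give
$$\Big\|\sum_tG_tA_t^\circ\Big\|_{L_2}=\sqrt\nu\|A^\circ\|_{L_2},\qquad\Big\|\sum_tG_tB_t^\circ\Big\|_{L_2}=\sqrt\nu\|B^\circ\|_{L_2}.$$
By these identities and (A.5), the left side of (A.1) is at most
$$2\sqrt\nu\big(\|A^\circ\|_{L_2}+\|B^\circ\|_{L_2}\big)+c\beta^2\sqrt{K_0}.$$
Together with (A.4), this proves the first assertion.

*Step 5: Small rank.* Suppose that $2r\le\eta^2\nu$, and use the version of $\xi_t$ without right vectors. Redefine the mutually orthogonal projections $Q_t$ so that $Q_{\le t}$ projects onto the span of the left vectors of both matrices in bands $0,\dots,t$. Apply Lemma 2 and put $G=\sum_tG_tQ_t$.

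We have $(Z-G)C_t=\sum_{i\le t}(Z-G_i)Q_iC_t$, and the $C_t$ have orthogonal row spaces. Hence
$$\|(Z-G)C\|_{L_2}^2\le\sum_t\beta^{-2t}\sum_{i\le t}\|Z-G_i\|_{L_2}^2\le c\beta^4K_0.$$
The same bound holds for $C'$.

Let $O_t$ be an orthonormal basis matrix for the range of $Q_t$, chosen as a function of $\xi_t$. Put $O=(O_0,\dots,O_T)$ and $\Gamma=(G_0O_0,\dots,G_TO_T)$, each with at most $2r$ columns. Given $\mathcal F_t$, the earlier blocks of $\Gamma$ and the width of block $t$ are known, and block $t$ is standard Gaussian. Append independent Gaussian columns until there are $2r$. Every column is then standard Gaussian given the preceding ones, so the resulting matrix $\Gamma^+$ is standard Gaussian.

Since $G\Delta=\Gamma O^T\Delta$ and $\|O^T\Delta\|_F=\|\Delta\|_F\le2$,
$$\big|\|G\Delta\|_F-\sqrt\nu\|\Delta\|_F\big|\le\sqrt{2r}\,\|\Delta\|_F+2\{\theta(\Gamma^+)-\sqrt{2r}\}_+.$$
Taking $L_2$ norms and using (F1) proves (A.1) with $K_0=k\log p$. ∎

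### A.6. Lemma 2 and its proof

**Lemma 2.** *Let $Z$ be a standard Gaussian matrix. Let $\xi_0,\dots,\xi_T$ be finitely valued functions of $Z$, each determining its predecessors. Let $Q_t=Q_t(\xi_t)$ be mutually orthogonal projections, and put $Q_{\ge t}=I-\sum_{i<t}Q_i$ and $\mathcal F_t=\sigma(\xi_t,ZQ_0,\dots,ZQ_{t-1})$. There are random matrices $G_t$ such that:*

*(a) $G_t$ is standard Gaussian and independent of $\xi_t$;*

*(b) $\mathbb E\|Z-G_t\|_F^2\le2H(\xi_t)$;*

*(c) given $\mathcal F_t$, the rows of $G_tQ_{\ge t}$ are independent $N(0,Q_{\ge t})$;*

*(d) $G_iQ_i$ is $\mathcal F_t$-measurable for $i<t$.*

*Proof of Lemma 2.* We use the triangular coupling of Talagrand (1996). Condition on a value $\xi_t=\xi$ of probability $\pi>0$. The conditional law of $Z$ is absolutely continuous, with divergence $\log(1/\pi)$ from the standard Gaussian law.

Choose an orthonormal basis of the matrix space in three consecutive blocks. The first spans $\{M:M=M\sum_{i<t}Q_i\}$, the second spans $\{M:M=MQ_t\}$, and the third spans the rest. Let $z_1,z_2,\dots$ be the coordinates of $Z$. Let $F_j$ be the distribution function of $z_j$ given $\xi_t=\xi$ and $z_1,\dots,z_{j-1}$. Define $G_t$ to have coordinates $g_j=\Phi^{-1}(F_j(z_j))$.

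Each $g_j$ is a function of $z_1,\dots,z_j$ and is standard normal given $z_1,\dots,z_{j-1}$. Hence $(g_j,g_{j+1},\dots)$ is standard Gaussian given $z_1,\dots,z_{j-1}$. These two properties give (a), (c) and (d).

By (F4) and the chain rule for divergence,
$$\mathbb E\big(\|Z-G_t\|_F^2\mid\xi_t=\xi\big)\le2\log(1/\pi).$$
Averaging over $\xi$ gives (b). ∎

## B. Additional technical details

### B.1. Lemma 3 and its proof

**Lemma 3.** *(a) If a real matrix has orthogonal $\ell$-sparse columns, each of its rows has at most $2^{\ell-1}$ nonzero entries.*

*(b) Any $b$ orthonormal vectors in $\mathbb R^m$ are the first $b$ rows of an orthogonal matrix with at most $b\{1+\lceil\log_2(m/b)\rceil\}$ nonzero entries per column.*

*Proof of Lemma 3.* (a) Fix a row $i$, and consider the columns that are nonzero there. Change their signs so that these entries are positive. By orthogonality, any two of the columns have strictly opposite signs in some other row.

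Assign independent uniform signs to the other rows. For each of the columns, consider the event that all its nonzero entries outside row $i$ have the assigned signs. These events are disjoint, and each has probability at least $2^{-(\ell-1)}$. So there are at most $2^{\ell-1}$ of them.

(b) We prove the following by induction on $h$. If $m\le b2^h$ and $\mathcal W\subset\mathbb R^m$ has dimension $\min(b,m)$, then $\mathcal W^\perp$ has an orthonormal basis in which each coordinate is used by at most $bh$ vectors.

For $h=0$ the complement is trivial. For $h\ge1$, split the coordinates into sets $I_1,I_2$ of size at most $b2^{h-1}$. Choose $\mathcal W_i\subset\mathbb R^{I_i}$ of dimension $\min(b,|I_i|)$ containing the coordinate projection of $\mathcal W$. The orthogonal complement of $\mathcal W$ within $\mathcal W_1\oplus\mathcal W_2$ has dimension at most $b$. Combine an orthonormal basis of it with the two inductive bases for the complements of $\mathcal W_i$ in $\mathbb R^{I_i}$. Each coordinate is used at most $b+b(h-1)$ times.

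Finally, take $h=\lceil\log_2(m/b)\rceil$ and add the $b$ given rows. ∎

### B.2. Lemma 4 and its proof

**Lemma 4.** *Let $w\ne0$ be $s_-$-sparse. There are $C,C'\in\Theta$ such that the nonzero columns of $C-C'$ are exactly one copy of $w$ and one of $-w$, and*
$$\|C\|_F=\|C'\|_F\le\|w\|_2+k^{-1/2}\|w\|_1.$$

*Proof of Lemma 4.* Sort the nonzero entries of $w$ by decreasing magnitude and split them into consecutive pieces $w_1,\dots,w_m$ of size $k$, the last possibly smaller. Then $m\le\min(r,2^\ell)$. Put $\alpha_j=\|w_j\|_2$ and $u_j=w_j/\alpha_j$. Since $\alpha_{j+1}\le k^{-1/2}\|w_j\|_1$,
$$\sum_j\alpha_j\le\|w\|_2+k^{-1/2}\|w\|_1.$$

Split $\{1,\dots,m\}$ into sets $I_1,I_2$ of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Both sizes are at most $2^{\ell-1}$. For a nonempty set $I$ among these, define
$$\alpha_I=\sum_{j\in I}\alpha_j,\qquad z_j=(\alpha_j/\alpha_I)^{1/2},\qquad d_j=(\alpha_j\alpha_I)^{1/2}\quad(j\in I).$$
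The vector $z$ has unit norm. By Lemma 3(b), it is the first row of an orthogonal matrix $V_I$ with $\ell$-sparse columns. The $p\times|I|$ matrix $C_I=U_ID_IV_I^T$ has Frobenius norm $\alpha_I$ and first column $\sum_{j\in I}d_jz_ju_j=\sum_{j\in I}w_j$. If $I_2$ is empty, let $C_{I_2}$ be one zero column.

Put $C=(C_{I_1},-C_{I_2},0)$, which is possible because $\max(m,2)\le q$. Its left vectors have disjoint supports and its right vectors are orthonormal, so $C\in\Theta$. Also $\|C\|_F\le\sum_j\alpha_j$. Exchanging the first columns of the two blocks gives $C'\in\Theta$ with the required difference. ∎

### B.3. Lemma 5 and its proof

**Lemma 5.** *For any design, let $\mathcal T$ be the set of matrices $X(C-C')$, with $C,C'\in\Theta$, that have Frobenius norm at most one. Then $\omega=\sup_{M\in\mathcal T}\langle E,M\rangle$ satisfies $\mathbb E\omega^2\le c\sigma^2r(k+\ell)\log p$.*

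*Proof of Lemma 5.* We count sign patterns, as Srebro et al. (2005) did for low-rank matrices. Every $M\in\mathcal T$ has the form $XAB^T$, where $A$ has $2r$ columns that are $k$-sparse and $B$ has $2r$ columns that are $\ell$-sparse. With $D=2r(k+\ell)$, there are at most $p^D$ choices of index sets of sizes $k$ and $\ell$ containing these supports.

For a fixed choice, consider the polynomials
$$(XAB^T)_{ij}-\frac{t}{nq},\qquad i\le n,\quad j\le q,\quad t\in\mathbb Z,\quad|t|\le nq.$$
They have degree at most two in $D$ variables, and there are at most $3p^4$ of them. By (F5), they have at most $(cp^4)^D$ sign patterns.

Two elements of $\mathcal T$ with the same pattern differ by at most $1/(nq)$ in each entry. Hence $\mathcal T$ contains an $(nq)^{-1/2}$-net $\mathcal N$ with $\log(2|\mathcal N|)\le cD\log p$, and
$$\omega\le\max_{M\in\mathcal N}|\langle E,M\rangle|+(nq)^{-1/2}\|E\|_F.$$
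The first term has second moment at most $c\sigma^2\log(2|\mathcal N|)$, and the second has second moment $\sigma^2$. This proves the lemma. ∎
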